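# MONOTROPIC PROGRAMMING: AVERAGED DESCENT AND THE DISTANCE TO AN OPTIMAL SOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a separable, closed, proper convex function of $n$ variables attains its minimum over a subspace. From a feasible point, search each of the finitely many elementary directions of the subspace and move to a suitable average of the points found. It is shown that the iterates converge geometrically to an optimal solution, with a ratio that depends only on $n$. No smoothness or strong convexity is assumed. The constants do not depend on the costs, and the subspace affects only a multiplicative factor. Exact line searches without averaging cannot achieve such a ratio, however the elementary directions are selected. Since there may be exponentially many such directions, a second method is given for costs with compact domains. It reaches a prescribed distance by solving small piecewise linear problems.

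## 1. INTRODUCTION

There are two senses in which a minimization problem can be nearly solved. One may have a point whose cost is almost the least possible, or a point which is itself close to an optimal solution. Under strong convexity the first implies the second. For convex problems at large there is no such estimate, because the cost can be arbitrarily flat near its minimum. The iterates of familiar methods with exact line searches need not even converge [3].

Our concern is with the second sense in monotropic programming. The problem, in the form given by Rockafellar [12], is

$$\text{minimize } F(x)=\sum_{j=1}^n f_j(x_j)\ \text{ over all } x\in C. \tag{P}$$

Here $C$ is a subspace of $R^n$ of dimension $d\ge1$, and each $f_j$ is a closed proper convex function on $R$. A point of $C$ is *feasible* if $F$ is finite there. We assume throughout that the set $X^*$ of optimal solutions is nonempty. Norms and distances refer to the maximum norm unless stated otherwise.

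A nonzero vector of $C$ is *elementary* if its support is minimal. The elementary vectors lie on finitely many lines $Rz^1,\dots,Rz^m$. In a network these correspond to the elementary circuits. The *imbalance* of $C$ is

$$\kappa=\max\{\,|z_i|/|z_j| \;:\; z \text{ elementary},\ z_j\ne0\,\}. \tag{1.1}$$

It equals 1 for networks. For the kernel of a nonzero integer matrix it is at most the largest absolute subdeterminant [6].

Much is known about the first sense. By [12, Theorem 6], the best elementary line search removes at least the fraction $1/n$ of the optimality gap, whatever the costs and the subspace. Estimates of this type go back to Weintraub [16] for networks and have an integer counterpart in [7]. Related algorithms appear in [4], [14].

Estimates in the second sense have required more. The linear convergence theory of Luo and Tseng [10] assumes smoothness and curvature, and its ratios depend on the data. The scaling method of Hochbaum and Shanthikumar [8] allows arbitrary convex costs, but it solves linear programs whose size grows in proportion to the largest subdeterminant. Exact algorithms whose running time is independent of the costs concern linear objectives [13], [15] and, recently, separable quadratic ones [5].

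This leaves a natural question. Can elementary descent be made to approach *the optimal solutions themselves* at a rate that, like the fraction $1/n$, owes nothing to the costs or the subspace?

It can, and no test or tolerance is needed. Search every elementary line through the current point, and average at most $d+1$ of the points then at hand, selected by a geometric rule. We prove in §4 that the iterates converge to an optimal solution $x^\infty$ and satisfy

$$\|x^t-x^\infty\|\le \big(4nd(d+1)\kappa\big)^{4n+2}\exp\Big(-\frac{t}{8nd(d+1)}\Big)\operatorname{dist}(x^0,X^*). \tag{1.2}$$

The averaging is essential. We exhibit problems in four variables on which every sequence of exact elementary line searches needs on the order of $\kappa$ steps to halve the distance.

Two observations underlie the proof. The first, in §2, is that the average conceals a step of fixed proportion straight toward an optimal solution. The remainder of the step does not raise the cost, although it can greatly increase the distance. The second, in §3, is that any step of this kind shrinks a certain volume attached to the level sets. The argument of §4 applies this to one group of variables after another.

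The number $m$ is at most $\binom n{d-1}$. It is polynomial in $n$ when the dimension or the number of equations is fixed, but it can be exponential otherwise. In §5 we give a different procedure, for costs with compact domains, which avoids listing the elementary directions.

## 2. LINE SEARCHES IN ELEMENTARY DIRECTIONS

Two known results will be used. A vector $w'$ *conforms* to $w$ if every nonzero $w'_j$ has the sign of $w_j$.

**Conformal Decomposition Theorem** [11]: *Every nonzero $w\in C$ is the sum of at most $d$ elementary vectors that conform to $w$ and lie on distinct lines.*

**Optimality Condition** [12, Proposition 3]: *Suppose some $x\in C$ has $\partial f_j(x_j)\neq\emptyset$ for all $j$. Then $p\in C$ is optimal if and only if there exists $v\in C^\perp$ with $v_j\in\partial f_j(p_j)$ for all $j$.*

We begin with a normalization, which serves only in the analysis. If a variable is constant on the feasible set, redefine its cost to be $+\infty$ away from that constant. This leaves $F$ unchanged on $C$. At a relative interior point of the feasible set, each of the other variables is interior to the domain of its cost. The Optimality Condition therefore applies.

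Take $p$ and $v$ as in that condition, and replace $f_j(\xi)$ by $f_j(\xi)-f_j(p_j)-v_j(\xi-p_j)$. On $C$ this changes $F$ by a constant. Thus we may suppose that each $f_j$ is nonnegative and vanishes precisely on a nonempty closed interval, with endpoints $l_j^-\le l_j^+$. In particular, $\min(\mathrm P)=0$.

The two sides of this interval are best treated separately. Let $N=2n$, and let $h$ run over the $N$ *sides* $(j,+)$ and $(j,-)$. Define the *excesses* and their costs by

$$r_{j,+}(x)=\max\{0,x_j-l_j^+\},\qquad r_{j,-}(x)=\max\{0,l_j^--x_j\},$$

$$\varphi_{j,\pm}(\xi)=f_j(l_j^\pm\pm\xi)\quad\text{for }\xi\ge0.$$

When an endpoint is infinite its excess is identically zero, and we let $\varphi_h$ be $0$ at $0$ and $+\infty$ elsewhere.

Each $\varphi_h$ is closed and convex, vanishes only at $0$, and is strictly increasing where finite. Each $r_h$ is convex, has Lipschitz constant 1, and vanishes on $X^*$. Hence

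$$F(x)=\sum_h\varphi_h(r_h(x)),\qquad \|r(x)\|\le\operatorname{dist}(x,X^*). \tag{2.1}$$

Along a ray $x+\theta w$, $\theta\ge0$, an excess of the variable $j$ is either nondecreasing or given by

$$r_h(x+\theta w)=\max\{0,\ r_h(x)-\theta|w_j|\},\quad\text{with } w_j\neq0. \tag{2.2}$$

**Proposition 1:** *Let $x$ be feasible. Then $F$ attains its minimum on each line $x+Rz^i$. The minimizer $y^i$ nearest to $x$ satisfies $\|y^i-x\|\le\kappa\|r(x)\|$.*

**Proof:** Far enough out in either direction, all excesses of the form (2.2) have vanished, and $F$ no longer decreases. Since $F$ is closed, the minimum is attained.

Suppose $w=y^i-x\ne0$. Then $F(x+\theta w)$ is strictly decreasing for $0\le\theta\le1$. Some excess of the form (2.2) must therefore be positive for all $\theta<1$. For that excess $0<|w_j|\le r_h(x)$, and (1.1) gives $\|w\|\le\kappa|w_j|$. ∎

**Proposition 2:** *For every feasible $x$ there exists $p\in X^*$ such that*

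$$p-x=\sum_{i=1}^m\mu_i(y^i-x),\qquad 0\le\mu_i\le1,\qquad \sum_i\mu_i\le d. \tag{2.3}$$

**Proof:** We may assume $x\notin X^*$. Let $p$ be the optimal solution nearest to $x$ in the Euclidean norm, and let $w$ be one term in a conformal decomposition of $p-x$. On the way from $x$ to $x+w$, every coordinate that changes moves toward $p_j$ without passing it. Thus no excess increases.

Let $0<\theta\le1$. The point $p-\theta w$ belongs to $C$ and is nearer to $x$ than $p$ is, so it has a positive excess $r_h$. This excess belongs to a variable $j$ with $w_j\ne0$. By conformity, $x_j+(1-\theta)w_j$ lies at least as far out on that side as $p_j-\theta w_j$. Therefore $r_h$ is positive at $x+(1-\theta)w$ and strictly smaller at $x+w$. It follows that

$$F(x+w)<F(x+(1-\theta)w)\quad\text{for }0<\theta\le1.$$

By convexity, every minimizer on the line $x+Rw$ lies at or beyond $x+w$. Thus $w=\mu_i(y^i-x)$ with $0<\mu_i\le1$ for the corresponding $i$. Adding the terms of the decomposition yields (2.3). ∎

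The algorithm can now be stated. The searches need not be exact, as long as they do not overshoot. Fix $\omega\in(0,1]$. Given a feasible $x$, determine points

$$\hat y^i=x+\theta_i(y^i-x),\qquad \omega\le\theta_i\le1,\quad i=1,\dots,m.$$

Then pass to a new point $x^+$ by one of two rules. Each rule has an associated constant $\alpha\le\frac12$.

*Full mean.* Let $x^+$ be the arithmetic mean of $x,\hat y^1,\dots,\hat y^m$. Here $\alpha=\omega/(m+1)$.

*Reduced mean.* Among the same $m+1$ points, select the vertices of a simplex of largest volume in their affine hull, and let $x^+$ be the mean of these vertices. Here $\alpha=\omega/(d(d+1))$.

The use of a largest simplex is the familiar device of a barycentric spanner [1]. Under either rule $x^+$ belongs to

$$Q(x)=\operatorname{conv}\{x,y^1,\dots,y^m\},$$

a set on which $F\le F(x)$.

**Proposition 3:** *Under either rule,*

$$x^+=\alpha p+(1-\alpha)q\quad\text{for some }p\in X^*,\ q\in Q(x). \tag{2.4}$$

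**Proof:** Take $p$ from Proposition 2 and put $\nu_i=\omega\mu_i/\theta_i\le\mu_i$. Then $\omega(p-x)=\sum_i\nu_i(\hat y^i-x)$. For the full mean,

$$x^+-x=\alpha(p-x)+\sum_i\frac{1-\nu_i}{m+1}(\hat y^i-x).$$

The coefficients in the last sum are nonnegative and total at most $m/(m+1)\le1-\alpha$. This proves (2.4).

For the reduced mean, let $e^0,\dots,e^k$ be the selected vertices, where $k\le d$. By Cramer's rule and maximality of the volume, each of the $m+1$ points has barycentric coordinates at most 1. The point $q'=x+(\omega/d)(p-x)$ is a convex combination of those points, so its barycentric coordinates $\beta_l$ are also at most 1. Now

$$x^+=\frac{q'}{d+1}+\sum_{l=0}^k\Big(\frac1{k+1}-\frac{\beta_l}{d+1}\Big)e^l .$$

On substituting for $q'$, we obtain a convex combination in which $p$ has weight $\alpha$ and all the other points belong to $Q(x)$. ∎

By convexity, (2.4) implies

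$$F(x^+)\le(1-\alpha)F(x),\qquad r(x^+)\le(1-\alpha)\,r(q), \tag{2.5}$$

where vectors are compared componentwise. The first inequality says little about distance, since nearly all of $F$ may come from a very small excess with a very steep cost. We need to be able to disregard such excesses. For a set $H$ of sides and a vector $u\ge0$, write

$$\Phi_H(u)=\sum_{h\in H}\varphi_h(u_h),$$

and let $\mathbf 1$ denote the vector of ones.

**Proposition 4:** *Let $x$ be feasible, let $s>0$, and suppose $r_h(x)\le s$ for all $h\notin H$. Then*

$$\Phi_H(r(q))\le\Phi_H(r(x)+\kappa s\mathbf 1)\quad\text{for all }q\in Q(x).$$

**Proof:** The left side is convex in $q$, and the case $q=x$ is clear, so it suffices to treat $q=y^i$. If $\|y^i-x\|\le\kappa s$, the Lipschitz property of $r$ gives the result.

Otherwise let $x'$ be the point between $x$ and $y^i$ with $\|x'-x\|=\kappa s$. By (1.1), every variable that changes along this segment has changed by at least $s$ on reaching $x'$. The excesses of the form (2.2) with $h\notin H$ have then vanished. Hence $r_h(y^i)\ge r_h(x')$ for all $h\notin H$. Since $F(y^i)\le F(x')<\infty$, we conclude that

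$$\Phi_H(r(y^i))\le\Phi_H(r(x'))\le\Phi_H(r(x)+\kappa s\mathbf 1).\qquad∎$$

## 3. THE SIZE OF LEVEL SETS

Reducing the cost by a fixed factor may move the level sets hardly at all. Progress should therefore be measured by the level sets themselves. The idea of recalibrating a function in this way is familiar from the theory of Łojasiewicz inequalities [2]. What separability contributes is a calibration with an exponent that is the same for all costs.

Fix $\Lambda>0$. For $\varepsilon>0$ define the width of side $h$ at level $\varepsilon$, and its mean, by

$$a_h(\varepsilon)=\max\{\xi\in[0,\Lambda]:\varphi_h(\xi)\le\varepsilon\},\qquad A_h(\varepsilon)=\frac1\varepsilon\int_0^\varepsilon a_h(\sigma)\,d\sigma .$$

The function $a_h$ is nonnegative, nondecreasing and concave. Consequently $A_h$ is nondecreasing and continuously differentiable, and

$$\tfrac12a_h\le A_h\le a_h\le\Lambda,\qquad \varepsilon A_h'(\varepsilon)=a_h(\varepsilon)-A_h(\varepsilon). \tag{3.1}$$

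The volume we shall use is

$$V_H(\varepsilon)=\prod_{h\in H}A_h(\varepsilon).$$

**Proposition 5:** *Suppose $0\le u\le\Lambda\mathbf 1$ and $0<\Phi_H(u)<\infty$. Then*

$$V_H(\Phi_H(\rho u))\le\sqrt\rho\;V_H(\Phi_H(u))\quad\text{for }0<\rho\le1. \tag{3.2}$$

**Proof:** If $a_h\equiv0$ for some $h\in H$, both sides vanish. Otherwise all the $A_h$ in question are positive.

The function $\varepsilon(\tau)=\Phi_H(\tau u)$ is positive and continuous on $(0,1]$, and locally Lipschitz on $(0,1)$. Consider a $\tau\in(0,1)$ at which all its terms are differentiable, and write $\varepsilon=\varepsilon(\tau)$. For each $h\in H$ with $u_h>0$, put

$$\xi_h=\tau u_h,\qquad \beta_h=\varphi_h(\xi_h),\qquad g_h=\xi_h\varphi_h'(\xi_h).$$

Then $0<\beta_h\le g_h$ and $\xi_h\le a_h(\varepsilon)$. Moreover $\sum\beta_h=\varepsilon$ and $\sum g_h=\tau\varepsilon'(\tau)$.

The graph of $\varphi_h$ lies above its tangent at $\xi_h$. For $0<\sigma\le\beta_h$ this gives

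$$a_h(\sigma)\le\xi_h\Big(1-\frac{\beta_h-\sigma}{g_h}\Big)\le a_h(\varepsilon)\Big(1-\frac{\beta_h-\sigma}{g_h}\Big).$$

Therefore

$$a_h(\varepsilon)-A_h(\varepsilon)\ge\frac1\varepsilon\int_0^{\beta_h}[a_h(\varepsilon)-a_h(\sigma)]\,d\sigma\ge a_h(\varepsilon)\frac{\beta_h^2}{2g_h\varepsilon}.$$

By (3.1), $(\log A_h)'(\varepsilon)\ge\beta_h^2/(2g_h\varepsilon^2)$. The sides with $u_h=0$ contribute nonnegative terms. The Cauchy–Schwarz inequality now yields

$$(\log V_H)'(\varepsilon)\ge\frac1{2\varepsilon^2}\sum\frac{\beta_h^2}{g_h}\ge\frac1{2\sum g_h}=\frac1{2\tau\varepsilon'(\tau)}.$$

Thus $\log V_H(\varepsilon(\tau))$ has derivative at least $1/(2\tau)$ almost everywhere. Integration from $\rho$ to 1 gives (3.2). ∎

## 4. GEOMETRIC CONVERGENCE OF THE ITERATES

Proposition 5 and (2.5) show that the product of the widths decreases geometrically. By itself, this forces only one width to become small. The plan is to set that side aside by means of Proposition 4 and continue with the others. Separating variables by their scales in this manner is reminiscent of [13] and [15], although here the separation takes place only in the proof.

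Let $x^0,x^1,\dots$ be generated by one of the two rules from a feasible point $x^0$ that is not optimal. Let $q^t$ be the point $q$ of (2.4) at the step from $x^t$. Put

$$u^t=\frac{r(x^t)}{1-\alpha},\qquad B=\frac{2N\kappa}{\alpha}.$$

By (2.5),

$$u^{t+1}\le r(q^t),\qquad \sum_h\varphi_h(u_h^{t+1})\le F(x^0)\quad\text{for all }t\ge0. \tag{4.1}$$

**Proposition 6:** *Let $s>0$ and $\varepsilon<\infty$. Suppose that*

*(a) $u_h^\tau\le s$ for all $h\notin H$ and all $\tau\ge t$;*

*(b) $\Phi_H(u^t)\le\varepsilon$;*

*(c) $\varphi_h(Bs)\le\varepsilon$ for all $h\in H$.*

*Then there is a vector $u'$ with positive components and $\|u'\|\le\max\{\|u^t\|,Bs\}$ such that*

$$\Phi_H(u')\le\varepsilon,\qquad \Phi_H(u^{t+1})\le\Phi_H\big((1-\tfrac\alpha2)u'\big). \tag{4.2}$$

*Furthermore, $\Phi_H(u^\tau)\le\varepsilon$ for all $\tau\ge t$.*

**Proof:** Define $u'$ by

$$(1-\tfrac\alpha2)u'=(1-\alpha)u^t+\frac\alpha2\cdot\frac{Bs}N\mathbf 1=r(x^t)+\kappa s\mathbf 1 .$$

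Then $u'$ is a convex combination of $u^t$ and $(Bs/N)\mathbf 1$. By (c) and convexity, $\varphi_h(Bs/N)\le\varepsilon/N$ for $h\in H$. So $\Phi_H\le\varepsilon$ at both these vectors, and hence at $u'$.

The second inequality in (4.2) follows from (4.1), (a) and Proposition 4. In particular, (b) holds again at $t+1$, and the last assertion follows by induction. ∎

**Proposition 7:** *One has $\|u^t\|\le B^N\|u^0\|$ for all $t$.*

**Proof:** Put $s_k=B^k\|u^0\|$. We show for $k=0,\dots,N$ that there is a set $H$ of $N-k$ sides such that $u^\tau_h\le s_k$ for all $h\notin H$ and all $\tau\ge0$. This is vacuous for $k=0$.

Given such a set for $k<N$, choose $\bar h\in H$ maximizing $\varphi_h(s_{k+1})$, and call the maximum $\varepsilon$. It suffices to show that $u^\tau_{\bar h}\le s_{k+1}$ for all $\tau$, since $\bar h$ can then be removed from $H$.

If $\varepsilon=\infty$, the inequality is clear for $\tau=0$ and follows from (4.1) for $\tau\ge1$. If $\varepsilon<\infty$, convexity gives $\Phi_H(u^0)\le N\varepsilon/B\le\varepsilon$. Proposition 6 then applies with $t=0$ and $s=s_k$. It yields $\varphi_{\bar h}(u_{\bar h}^\tau)\le\varepsilon=\varphi_{\bar h}(s_{k+1})$, and the inequality follows. ∎

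**Proposition 8:** *One has $\|u^t\|\le3B^{2N}e^{-\alpha t/(4N)}\|u^0\|$ for all $t$.*

**Proof:** Take $\Lambda=B^N\|u^0\|$ in §3. Fix $s$ with $0<s\le\Lambda/B^N$, and now put $s_k=B^ks$.

Call $(t,H,\varepsilon)$ a *stage* if $0<\varepsilon<\infty$ and, with $k=N-|H|$,

$$u^\tau_h\le s_k\ \text{ for }h\notin H,\qquad \Phi_H(u^\tau)\le\varepsilon,\qquad\text{for all }\tau\ge t .$$

By (4.1), we obtain a stage by taking $t=1$, $\varepsilon=F(x^0)$, and $H$ the set of all sides. From any stage with $H\neq\emptyset$ we pass to another, according to the value of

$$\varepsilon_*=\max_{h\in H}\varphi_h(s_{k+1}).$$

*Removal, when $\varepsilon\le\varepsilon_*$.* A side $\bar h$ attaining the maximum has $u^\tau_{\bar h}\le s_{k+1}$ for all $\tau\ge t$. Hence $(t,H\setminus\{\bar h\},\varepsilon)$ is a stage.

*Advance, when $\varepsilon>\varepsilon_*$.* Apply Proposition 6 with $s_k$ in place of $s$. The vector $u'$ satisfies $\|u'\|\le\Lambda$ by Proposition 7. Put $\varepsilon'=\Phi_H((1-\frac\alpha2)u')$. Then $0<\varepsilon'\le\varepsilon$ and $\Phi_H(u^{t+1})\le\varepsilon'$. Proposition 5 gives

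$$V_H(\varepsilon')\le e^{-\alpha/4}V_H(\varepsilon). \tag{4.3}$$

A second application of Proposition 6, at time $t+1$, shows that $(t+1,H,\max\{\varepsilon',\varepsilon_*\})$ is a stage.

There are at most $N$ removals. An advance with $\varepsilon'<\varepsilon_*$ is followed at once by a removal, so there are at most $N$ such advances. To count the others, consider

$$W=\prod_{h\in H}\max\{1,\ 2A_h(\varepsilon)/s\}.$$

This quantity lies between 1 and $(2\Lambda/s)^N$, and it never increases from one stage to the next.

In an advance with $\varepsilon'\ge\varepsilon_*$, we have $a_h(\varepsilon')\ge s_{k+1}\ge s$ for all $h\in H$. By (3.1), every factor of $W$ then equals $2A_h/s$ both before and after the advance. So (4.3) shows that $W$ is multiplied by at most $e^{-\alpha/4}$. There can be no more than $(4N/\alpha)\log(2\Lambda/s)$ advances of this kind.

The process therefore ends with $H=\emptyset$, and we conclude that

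$$\|u^t\|\le B^Ns\quad\text{whenever}\quad t\ge1+N+\frac{4N}\alpha\log\frac{2\Lambda}s .$$

For $s>\Lambda/B^N$ the same statement follows from Proposition 7. Given $t$, we may thus take $s=2\Lambda e^{-\alpha(t-1-N)/(4N)}$. Since $2e^{\alpha(N+1)/(4N)}<3$, the proof is complete. ∎

The conclusion can be stated without reference to the normalization.

**Theorem 1:** *Suppose (P) has an optimal solution. Let $x^0$ be feasible, and generate $x^1,x^2,\dots$ by the full mean, with $\alpha=\omega/(m+1)$, or by the reduced mean, with $\alpha=\omega/(d(d+1))$. Then $x^t$ converges to an optimal solution $x^\infty$, and for all $t\ge0$,*

$$F(x^t)-\min(\mathrm P)\le(1-\alpha)^t\,[F(x^0)-\min(\mathrm P)], \tag{4.4}$$

$$\|x^t-x^\infty\|\le\Big(\frac{4n\kappa}\alpha\Big)^{4n+2}e^{-\alpha t/(8n)}\operatorname{dist}(x^0,X^*). \tag{4.5}$$

**Proof:** If $x^0$ is optimal, the sequence is constant. Otherwise (4.4) follows from (2.5). Since $x^{t+1}\in Q(x^t)$, Propositions 1 and 8 and (2.1) give

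$$\|x^{t+1}-x^t\|\le\kappa\|r(x^t)\|\le3\kappa B^{4n}e^{-\alpha t/(8n)}\operatorname{dist}(x^0,X^*).$$

So the sequence converges, and its limit is a point of $C$ with no positive excess, hence optimal. To obtain (4.5), sum the geometric series and use

$$\frac{3\kappa}{1-e^{-\alpha/(8n)}}\le\frac{27n\kappa}\alpha\le B^2.\qquad∎$$

The reduced mean with $\omega=1$ gives (1.2). It reduces the distance to $X^*$ by a factor $\eta\in(0,1)$ within

$$O\big(nd^2\,[\,n\log(2n\kappa)+\log(1/\eta)\,]\big)$$

iterations, without knowledge of $\kappa$ or $\eta$.

Three features of this result are unavoidable.

First, no elementary line can be left out. Let $f_j(\xi)=\xi^2$ on the support of $z^i$, and let all the other variables be fixed at 0. The feasible set is then the line $Rz^i$. On this problem the full mean with exact searches has ratio exactly $1-1/(m+1)$. Thus, for every subspace, the exponent in (4.5) for that rule is correct to within a factor of order $n$.

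Second, the constant in (4.5) must depend on $\kappa$, at least for the full mean. For $\kappa>1$, take

$$C=\{x: x_1+x_2+x_3/\kappa=0\},\qquad F(x)=|x_1|+\frac{|x_2|+|x_3|}{2\kappa}.$$

From $x^0=(1,-1,0)$ the three searches lead to $0$, to $(0,-1,\kappa)$ and to $x^0$. The next iterate has norm at least $\kappa/4$.

Third, one cannot simply move to the end of a line search.

**Theorem 2:** *For every $\kappa\ge5$ there exist a subspace $C\subset R^4$ of imbalance $\kappa$, an exponent $M>1$ and a nonzero $x^0\in C$ with the following property. For the costs $f_j(\xi)=|\xi|^M$, whose unique optimal solution is $0$, every sequence of exact line searches in elementary directions starting from $x^0$ satisfies*

$$\|x^t\|\ge(1-3/\kappa)^t\,\|x^0\|\quad\text{for all }t.$$

**Proof:** Choose $\delta\in(0,\frac18)$ with $\kappa=(1+\delta^2)/(2\delta)$, and let

$$C=\{(\xi+\delta\zeta,\ \xi-\delta\zeta,\ \zeta+\delta\xi,\ \zeta-\delta\xi):\xi,\zeta\in R\}.$$

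The elementary vectors are the nonzero vectors of $C$ with a zero coordinate. The substitutions $(\xi,\zeta)\mapsto(\xi,-\zeta)$ and $(\xi,\zeta)\mapsto(\zeta,\xi)$ permute the four coordinates transitively, up to sign. One elementary vector is $(0,-2\delta,1-\delta^2,1+\delta^2)$, so the imbalance is $\kappa$.

Let $e^j$ minimize $F$ over the points of $C$ with $x_j=1$. By homogeneity, the search that keeps $x_j$ fixed leads from $x$ to $x_je^j$.

On the line $x_1=1$ we have

$$x_2=1-2\delta\zeta,\qquad x_3=(1-\delta^2)\zeta+\delta,\qquad x_4=x_3-2\delta(1-\delta\zeta).$$

At $\bar\zeta=(1-\delta)/(1+2\delta-\delta^2)\in(0,1)$, these satisfy $1-4\delta<x_4<x_3=x_2<1$. Decreasing $\zeta$ increases $x_2$, and increasing $\zeta$ increases $x_3$. Hence $\bar\zeta$ is the unique minimizer of $\max\{|x_2|,|x_3|,|x_4|\}$. It follows that $e^1$ tends to the corresponding point as $M\to\infty$.

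By symmetry, for large $M$ all coordinates of every $e^j$ have absolute value in $[1-4\delta,1]$. Start from $x^0=e^1$, which has norm 1. By induction, all coordinates of $x^{t-1}$ have absolute value at least $(1-4\delta)^t$. One of them is retained in $x^t$, and $4\delta\le3/\kappa$. ∎

Theorem 2 covers every rule for selecting directions, including the rule of greatest improvement and the fortified algorithm of [12], provided that the searches are exact. On the same problems, the full mean with exact searches has ratio at most $e^{-1/160}$ for all $\kappa$.

## 5. LOCATING A SOLUTION WITHOUT SEARCHING EVERY DIRECTION

When $m$ is too large, a bound that is independent of the costs and logarithmic in $\kappa$ is still available. The price is that bounds on the variables and a tolerance must be given in advance. In this section the costs are not normalized. We assume that (P) is feasible and that the domain of each $f_j$ is a compact interval of length at most $L$.

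The procedure uses piecewise linear interpolation, as in [8], and the fixing of variables, as in [13]. The point is that a grid whose fineness depends only on $n$ always suffices to shorten *one* interval, and that a comparison of Fenchel gaps tells which one.

Fix $\delta\in(0,L]$. We maintain a box $J=J_1\times\dots\times J_n$, initially the domain of $F$. Let $\mathrm P(J)$ denote (P) with the added constraint $x\in J$. A round consists of the following steps.

*Step 1.* Minimize and maximize each $x_j$ over $C\cap J$. Replace $J_j$ by the range so found, and call its length $L_j$. Let $c$ be the mean of the $2n$ solutions. If all $L_j=0$, stop with $c$. If some $j$ has $0<L_j\le\delta$, *fix* one such variable by setting $J_j=\{c_j\}$, and end the round.

*Step 2.* Interpolate each $f_j$ linearly on $4n^2$ equal subintervals of $J_j$, with the value $+\infty$ outside $J_j$. Solve the resulting problem over $C$, obtaining $\hat x$ and a multiplier $v\in C^\perp$ as in the Optimality Condition. Let $\tilde x_j$ be the minimizer of $\psi_j(\xi)=f_j(\xi)-v_j\xi$ over $J_j$ that is nearest to $\hat x_j$.

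*Step 3.* Put $x=\hat x+(c-\hat x)/n$. Choose $j$ maximizing $\gamma_j=\psi_j(x_j)-\psi_j(\tilde x_j)$. If $\gamma_j=0$, stop with $x$. Otherwise put $b=\tilde x_j+n(x_j-\tilde x_j)$, and *cut* from $J_j$ the part that lies strictly beyond $b$ as seen from $\tilde x_j$.

**Proposition 9:** *If the procedure stops, it does so with an optimal solution to $\mathrm P(J)$. A cut removes no optimal solution to $\mathrm P(J)$, and it shortens $J_j$ by at least $L_j/(4n)$.*

**Proof:** A stop in Step 1 occurs only when $C\cap J$ is a single point. In Step 3, since $v\in C^\perp$, every optimal solution $p$ to $\mathrm P(J)$ satisfies

$$\sum_i[\psi_i(p_i)-\psi_i(\tilde x_i)]\le\sum_i\gamma_i\le n\gamma_j ,$$

and all the terms on the left are nonnegative. If $\gamma_j=0$, it follows that $x$ is optimal. Otherwise convexity gives $\psi_j(\xi)-\psi_j(\tilde x_j)>n\gamma_j$ for every $\xi$ strictly beyond $b$. Hence $p_j$ survives the cut.

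Next, $\hat x_j$ minimizes the interpolant of $\psi_j$. If it is a grid point, $\psi_j$ has a minimizer within one mesh width of it. If it is not, the two ends of its subinterval have equal values, and $\psi_j$ has a minimizer between them. Either way, $|\hat x_j-\tilde x_j|\le L_j/(4n^2)$. Consequently

$$|b-c_j|=(n-1)|\hat x_j-\tilde x_j|\le L_j/(4n).$$

By construction, $c_j$ is at least $L_j/(2n)$ from both ends of $J_j$. So $b$ is at least $L_j/(4n)$ from both ends. ∎

**Theorem 3:** *Suppose that (P) is feasible and that the domain of each $f_j$ is a compact interval of length at most $L$. For $0<\delta\le L$, the procedure stops within $4n^2\log(L/\delta)+2n+1$ rounds, at a feasible point whose distance from $X^*$ is at most $d\kappa\delta$.*

**Proof:** An interval is cut only while its length exceeds $\delta$. By Proposition 9, each is cut at most $1+4n\log(L/\delta)$ times. Fixing a variable lowers the dimension of $C\cap J$, so it happens at most $d$ times. This gives the bound on the number of rounds.

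It remains to show that every optimal solution $x'$ after a variable $j$ is fixed lies within $\kappa\delta$ of an optimal solution before. This is a proximity argument of the kind used in [8].

Let $p$ be optimal before, so that $|p_j-x'_j|\le\delta$. Decompose $p-x'$ conformally. Let $w$ be the sum of the terms with nonzero $j$th coordinate, and let $w'$ be the sum of the others. Then $\|w\|\le\kappa\delta$. Since $w_i$ and $w_i'$ never have opposite signs, the convexity of each $f_i$ gives

$$F(x'+w)+F(x'+w')\le F(x')+F(p).$$

The point $x'+w'$ is feasible after the fixing, so $F(x'+w')\ge F(x')$. Therefore $F(x'+w)\le F(p)$. Since $x'+w$ was feasible before the fixing, it was also optimal. ∎

Thus a point within $\eta\le L$ of $X^*$ is found in $O(n^2\log(2n\kappa L/\eta))$ rounds. Each round requires $n$ one-dimensional minimizations and $2n+1$ piecewise linear problems over $C$, with at most $4n^2$ pieces per variable. Compared with [8], the dependence on the matrix has moved from the size of the subproblems to a logarithm in their number. For rational matrices, a polynomial bound can also be obtained by applying cutting-plane and lattice methods [9] to a fine interpolant. Theorem 3 needs no rationality.

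Finally, the dual of (P) is again a monotropic program, over $C^\perp$ and with the conjugate costs [12, §3]. Whenever it has an optimal solution, Theorem 1 applies to it from any dual feasible point. Averaged descent along the elementary directions of $C^\perp$ then yields optimal multipliers, again with a ratio that depends only on $n$.
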